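# Orbits of the Hooke and Jeeves pattern move on smooth strongly convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Hooke and Jeeves algorithm has been likened to a rolling ball, which is brought to rest by restarts or by a sinking lid. We ask how long the ball can roll on one grid of mesh size $h$. The objective $f$ is strongly convex with a Lipschitz gradient, and the search starts from rest within unit distance of the minimizer. Without pattern moves, $O(h^{-1})$ iterations suffice. With the standard pattern move, the worst case over starting points is shown to have exact order $h^{-1/2}$ if the dimension $n$ is at most two, or if $f$ is a fixed real analytic function. For $n\ge3$ the ball can go into orbit. For each small $h$ we construct an objective on which order $h^{-(\lfloor n/3\rfloor+1)/2}$ consecutive descent steps are taken, all bounded away from the minimizer. Its condition number is bounded by an absolute constant. The results hold for the classical algorithm and for the version with uphill steps.

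**keywords:** complexity, direct search, Hooke and Jeeves, pattern move, rolling ball, sinking lid.

## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ lies in the class $\mathcal F_{\mu,L}$ of $\mu$-strongly convex functions with $L$-Lipschitz gradient. The minimizer is denoted $x_*$, and $f_*=f(x_*)$.

Robertson, Price and Reale [11] use a variant of the Hooke and Jeeves algorithm [9] as the local phase of a hybrid method. Citing [10], they regard its iterates as the path of a ball obeying $\ddot x=-\nabla f(x)$. They allow the ball to roll uphill, and introduce a sinking lid to stop it in reasonable time. It is natural to ask what this time is.

**Definition 1. (Rolling time).** *The rolling time $N_f(h)$ is the largest number of iterations performed on a grid of mesh size $h$, over all starts from rest with $\|x_0-x_*\|\le1$.*

Existing theory says little about $N_f(h)$. Torczon's convergence analysis [13] needs only that it is finite, and counting grid points gives $O(h^{-n})$. The local analysis in [5] bounds the error at unsuccessful iterations in terms of the mesh size. The complexity bounds in [4, 14], surveyed in [7], require sufficient decrease, as do the recent non-monotone bounds in [3]. The Hooke and Jeeves algorithm accepts any decrease.

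In this paper we show that $N_f(h)$ has order $h^{-1/2}$ if $n\le2$ or $f$ is analytic. Our main result is that, for every $n\ge3$, the worst case over one fixed class $\mathcal F_{\mu,L}$ has order at least

$$h^{-\alpha_n},\qquad \alpha_n=\tfrac12\left(\lfloor n/3\rfloor+1\right).$$

Exploratory moves alone need $O(h^{-1})$ iterations. In the worst case on this class, the pattern move therefore helps in the plane, loses its advantage in three dimensions, and does harm from six dimensions on.

The closest examples we know of concern gradient methods. The heavy ball method can cycle on functions in $\mathcal F_{\mu,L}$ [8], and the gradient restart test of Nesterov's method may never be triggered [1]. Here cycling is impossible. The iterates must start from rest, lie on a grid and reduce $f$ at every step, yet remain far from the minimizer. As in [8], we choose the path first and then fit a function to it, using the interpolation theorem of [12]. Fitting a convex function to a curve by separating each point from its future is an idea from the theory of self-contracted curves [6].

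Section 2 states the algorithm, and Section 3 identifies the ball's equation of motion. The orbit is described in Section 4, and function values are assigned to it in Section 5. The complexity results are proved in Section 6, and concluding remarks follow.

## 2 The Algorithm

The class $\mathcal F_{\mu,L}$ is invariant under rigid motions, so the grid is taken to be $x_0+h\mathbb Z^n$. An exploratory phase visits each coordinate in turn, tries the steps $\pm h$ in either order, and keeps the first one, if any, which reduces $f$. The sum of the kept steps is $E_k$. Figure 1 states the method of [11] on one grid, with the standard pattern move and a fixed lid parameter $\tau>0$.

> Set $v_0=0$ and $\mathcal U_0=f(x_0)$. For $k=0,1,\dots$ do:
>
> (a) **Exploratory phase.** Calculate $E_k$ at $x_k+v_k$ and put $y=x_k+v_k+E_k$.
>
> (b) **Sinking lid.** If $f(y)<f(x_k)$, put $\mathcal U_{k+1}=\mathcal U_k$. If $f(x_k)\le f(y)<\mathcal U_k$, put $\mathcal U_{k+1}=\max\{f(x_k),\frac12(\mathcal U_k+f(y))-\tau\}$. Otherwise put $\mathcal U_{k+1}=f(x_k)$.
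>
> (c) **Pattern move.** If $f(y)<\mathcal U_{k+1}$, accept the step: $x_{k+1}=y$ and $v_{k+1}=v_k+E_k$.
>
> (d) **Restart.** Otherwise reject it. Stop if $v_k=0$; if not, put $x_{k+1}=x_k$ and $v_{k+1}=0$.

Figure 1: The Hooke and Jeeves phase on one grid.

The classical version accepts a step only if $f(y)<f(x_k)$. All results apply to both versions. An accepted step which does not reduce $f$ is called *uphill*. The rejected steps divide the iterations into *runs*, each starting from rest.

All trial points of iteration $k$ lie in the cube $x_k+v_k+[-h,h]^n$. Hence, for any point $p$ of this cube,

$$|\partial_if(p)|>2L\sqrt n\,h\quad\Longrightarrow\quad (E_k)_i=-h\operatorname{sgn}\partial_if(p). \tag{2}$$

Throughout, $c$ and $C$ are positive constants whose values may change from line to line.

**Proposition 2.** *Let $f\in\mathcal F_{\mu,L}$, $\|x_0-x_*\|\le1$ and $h\le1$. The following hold, with constants depending only on $n,\mu,L,\tau$.*

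*(a) There are at most $L/(2\tau)$ uphill steps, and $\|x_k-x_*\|\le\sqrt{L/\mu}$ for all $k$.*

*(b) $ch^{-1/2}\le N_f(h)\le Ch^{-n}$.*

*(c) If exploratory phases are repeated without pattern moves, one of the first $C/h$ fails to reduce $f$.*

**Proof.** We have $f_*\le f(x_k)\le\mathcal U_k\le f_*+L/2$, and each uphill step lowers the lid by at least $\tau$. This gives (a).

Between uphill steps the accepted points are distinct, and every rejected step except the last follows an accepted one. Counting grid points gives the upper bound in (b). For the lower bound, $k$ iterations move at most $\sqrt n\,hk(k+1)/2$, while the final iterate has $|\partial_if|\le Lh/2$ for all $i$.

An exploratory phase from $x$ reduces $f$ by at least $h\|\nabla f(x)\|_1-Ch^2$. Thus it reduces $\sqrt{f-f_*}$ by at least $ch$, unless $f-f_*\le Ch^2$. The latter set contains a bounded number of grid points, which gives (c). □

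## 3 The Rolling Ball

Put $\delta=\sqrt h$. Given a run from $x_0$, define a curve by $x(0)=x_0$, $\dot x(0)=0$ and $\ddot x=E_k/h$ on $(k\delta,(k+1)\delta)$. By induction,

$$v_k=\delta\dot x(k\delta),\qquad x_k=x(k\delta)+\tfrac12\delta\dot x(k\delta). \tag{3}$$

By (2), the limiting force as $h\to0$ depends only on the signs of the partial derivatives.

**Definition 3. (Ball path).** *A ball path of $f$ is a curve with Lipschitz velocity such that, for almost all $t$ and every $i$,*

$$|\ddot x_i|\le1,\qquad\text{and}\qquad \ddot x_i=-\operatorname{sgn}\partial_if(x)\ \text{ if }\ \partial_if(x)\ne0. \tag{4}$$

*It is descending if it is defined on $[0,\infty)$ and $f(x(t))$ is non-increasing.*

Locally uniform convergence in $\mathcal F_{\mu,L}$ implies locally uniform convergence of gradients. Hence a limit of ball paths of convergent functions is a ball path of the limit function.

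**Proposition 4.** *Let $f_j\to f$ locally uniformly in $\mathcal F_{\mu,L}$, and let $h_j\to0$. Suppose $f_j$ has a run of $N_j$ iterations with mesh size $h_j$, where $N_j\sqrt{h_j}\to\infty$. If these runs have a bounded number of uphill steps and their starting points tend to $p$, then $f$ has a descending ball path starting from rest at $p$.*

**Proof.** The curves in (3) have bounded acceleration, so a subsequence converges in $C^1$ on bounded intervals. The limit satisfies (4) by (2). On a bounded time interval each uphill step raises $f_j$ by $O(\sqrt{h_j})$, so the limit is descending. □

**Proposition 5.** *Let $f\in\mathcal F_{\mu,L}$. If $f$ is real analytic, or if $n\le2$, then no descending ball path starts from rest at a point other than $x_*$.*

**Proof.** Let $x(t)$ be such a path, and put $g=\nabla f(x)$ and $f_\infty=\lim f(x(t))$. Since $x$ and $\ddot x$ are bounded, so is $\dot x$. Thus a sequence of time translates of $x$ converges to a ball path $Y$ on $\mathbb R$ with $f(Y)\equiv f_\infty$.

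*The analytic case.* Suppose $f_\infty>f_*$. Choose a time at which the support $I$ of $\nabla f(Y)$ is as large as possible. Near this time the support is constant. There $Y_I$ equals a nonconstant quadratic polynomial $\pi(t)$, and the other coordinates minimize $f$ given $Y_I$.

Let $\bar f(x_I)$ be the minimum of $f$ over those other coordinates. This function is coercive, and it is analytic by the implicit function theorem. But $\bar f(\pi(t))$ is constant on an interval, hence on $\mathbb R$, which is impossible. Therefore every descending ball path of an analytic member of $\mathcal F_{\mu,L}$ tends to $x_*$, whatever its initial velocity. Its velocity then tends to zero, since its acceleration is bounded.

Now define

$$H=\tfrac12\dot x^{\mathsf T}\nabla^2f(x)\dot x+\|\nabla f(x)\|_1 .$$

This extends the familiar energy of the oscillator $\ddot x=-\operatorname{sgn}x$, see [2]. Since $\dot g_i=0$ almost everywhere on $\{g_i=0\}$, equation (4) gives $\dot H=\frac12\nabla^3f(x)[\dot x,\dot x,\dot x]$. Hence $|\dot H|\le CH$, and $H$ remains positive while tending to zero. Put

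$$f^{(r)}(y)=\frac{f(x_*+ry)-f_*}{r^2},\qquad f^{(0)}(y)=\tfrac12y^{\mathsf T}\nabla^2f(x_*)y. \tag{5}$$

For $r=H(j)$, the curve $(x(j+t\sqrt r)-x_*)/r$ is a descending ball path of $f^{(r)}$ with initial energy one. As $j\to\infty$, a subsequence converges to such a path of $f^{(0)}$. Energy is conserved for a quadratic, so this path cannot tend to the minimizer. This contradicts the previous paragraph.

*The case $n\le2$.* Let $\sigma=\|\dot x\|_1$. If some $g_i\dot x_i<0$, then $|\dot x_i|$ grows at unit rate and $\dot\sigma\ge2-n$. Otherwise every $g_i\dot x_i$ is zero. Almost everywhere on $\{\dot x_i=0\}$ we have $\ddot x_i=0$, and so $g_i=0$. Thus, apart from a null set, the second alternative means that the path has stopped at $x_*$.

It follows that $\sigma$ is non-decreasing. It is positive just after the start, so the path never stops. If $n=1$, then $\sigma$ is unbounded, a contradiction.

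If $n=2$, then $\sigma$ increases to some $\sigma_\infty>0$. Every limit $Y$ of translates circles the boundary of the strictly convex set $\Omega=\{f\le f_\infty\}$ with $\|\dot Y\|_1=\sigma_\infty$. On this boundary $g_1$ vanishes only at the top and bottom, where $\dot Y_2=0$. Moreover, $g_1$ is strictly monotone along any curve with $L|\dot x_2|<\mu|\dot x_1|$.

Hence, for $Y$ and for $x$ at late times, the first coordinate changes its acceleration exactly once between consecutive extrema. The distance between these extrema is the square of its peak speed. This equals $\sigma_\infty^2$ for $Y$, and is at most $\sigma_\infty^2$ for $x$.

So $\Omega$ has width $\sigma_\infty^2$. Since $x$ circles $\Omega$ without entering its interior, it must pass through the rightmost point of $\Omega$. Let $t_*$ be the first time at which $f(x)=f_\infty$. After $t_*$ we have $g_1\dot x_1=-g_2\dot x_2$, so $\sigma$ is constant and $x$ coincides with one of the paths $Y$. In particular $t_*>0$.

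Just before $t_*$, each $g_i$ has the same nonzero sign along $x$ as along $Y$. This follows from continuity if $g_i(t_*)\neq0$, and from the strict monotonicity above otherwise. The two paths therefore agree just before $t_*$, contradicting its definition. □

## 4 An Orbit in Three Dimensions

All constants in Sections 4 and 5 are absolute. Let $e_0,e_1,e_2$ be the standard basis of $\mathbb R^3$, extended to all integer indices by $e_{j+3}=-e_j$.

### 4.1 The Closed Orbit

For $\varphi=j+\xi$, with $j$ an integer and $0\le\xi\le1$, put $q=2-\xi+\xi^2$ and

$$X(\varphi)=\tfrac12\big[\xi(3-\xi)e_j+(1+\xi)(2-\xi)e_{j-1}+(2+\xi)(1-\xi)e_{j-2}\big],$$

$$G(\varphi)=\big[\xi e_j+e_{j-1}+(1-\xi)e_{j-2}\big]/q .$$

The functions $X$, $X'$ and $G$ are Lipschitz, and change sign when $\varphi$ increases by $3$. Direct calculation gives, almost everywhere,

$$X''=-\operatorname{sgn}G,\quad G^{\mathsf T}X=1,\quad G^{\mathsf T}X'=G'^{\mathsf T}X=0,\quad G'^{\mathsf T}X'=\|G\|_1\ge1. \tag{6}$$

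**Proposition 6.** *$1-G(\varphi)^{\mathsf T}X(\varphi')\ge c\operatorname{dist}(\varphi-\varphi',6\mathbb Z)^2$ for all $\varphi,\varphi'$.*

**Proof.** By symmetry take $\varphi=\xi\in[0,1]$. The function $\psi(\varphi')=qG(\xi)^{\mathsf T}X'(\varphi')$ has slopes $-2,-2\xi,2-2\xi,2$ on the four unit intervals of $[0,4]$. So $\psi$ is convex on $[\xi,\xi+3]$. It vanishes at both ends and $\psi(2)=-2$. Hence $\psi(\varphi')\le-\min\{\varphi'-\xi,\xi+3-\varphi'\}$ there. Use $\psi(\varphi'-3)=-\psi(\varphi')$ and integrate from $\xi$ in both directions. □

### 4.2 Braking Schedules

We now describe paths which start from rest and then follow slowly shrinking copies of $X$.

**Definition 7. (Schedule).** *A schedule consists of powers of two $\delta$ and $\eta=2^{-J}\ge4\delta$, a multiple $\lambda$ of $4\delta$, and a sequence $(b_j)_{j\ge1}$ with $b_j=2^{-j}$ for $j\le J$. The tail $(b_j)_{j>J}$ has sum at most $1/3$ and consists of three parts, of which the first two may be empty:*

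1. *a string of $\eta$'s;*
2. *copies of one word, made of zeros followed by $\eta$'s, whose length is an odd multiple of $3$;*
3. *zeros.*

We always assume $\eta+|\lambda-1|\le\epsilon_0$, where $\epsilon_0$ is a small constant. The limiting case $\delta=\eta=0$, $\lambda=1$, $J=\infty$ is called the *reference schedule*. For $j\ge0$ define

$$\ell_j=\lambda+1-\sum_{i=1}^jb_i,\qquad P_{j+1}=P_j+\ell_j,\qquad \rho_j=2^{-j}+\eta,$$

$$a_j=\tfrac12(P_j+P_{j+3}),\qquad S_j=\tfrac12(P_{j+3}-P_j),\qquad t_j=\tfrac12(a_{j-3}+a_j).$$

Here $P_0$ is chosen so that $a_0=0$, and $a_j=0$ for $j<0$. The times $0=t_0<t_1<\cdots$ are multiples of $\delta$ when $\delta>0$. The path of the schedule is given by

$$\dot x(0)=0,\qquad \ddot x=-(e_j+e_{j-1}+e_{j-2})\quad\text{on }(t_j,t_{j+1}).$$

Write $y_j=e_j^{\mathsf T}x$. Induction gives $\dot y_j(a_j)=0$, and so for $j\ge0$

$$y_j(t)=A_j-\tfrac12(t-a_j)^2\ \text{ on }[t_j,t_{j+3}],\qquad A_j+A_{j+3}=\tfrac14(S_j+S_{j+3})^2. \tag{7}$$

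Choosing $x(0)$ amounts to choosing a solution of this recurrence. We take

$$A_j=\tfrac12S_j^2-\tfrac14\sum_{i\ge0}(-1)^iz_{j+3i}^2=\tfrac12S_j^2+O(\rho_j^2), \tag{8}$$

where $z_j=S_j-S_{j+3}=\frac12(b_{j+1}+2b_{j+2}+3b_{j+3}+2b_{j+4}+b_{j+5})$.

To justify the estimate in (8), note that $(z_j)$ is non-increasing, then periodic, then zero, apart from boundedly many terms at the junctions. The first part contributes $O(\rho_j^2)$ to the alternating sum. In the second, consecutive periods cancel because the period is an odd multiple of $3$. Fewer than two periods remain. Over these, $z_j^2$ has maximum and total variation $O(\eta^2)$, so they contribute $O(\eta^2)$.

Finally, let the phase $\varphi(t)$ equal $1/2$ on $[0,1/2]$, equal $j$ at $t_j+\delta$ for $j\ge1$, and be linear in between. Write $G_t=G(\varphi(t))$. Then

$$\operatorname{sgn}G_{t+\delta}=-\ddot x(t)\qquad\text{for } t\notin\{t_j\}. \tag{9}$$

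## 5 Generating the Objective Function

Two times $s,t\ge P_J$ are said to *coast* if at least one interval $[P_j,P_{j+1}]$ lies between them, and $b_j=0$ for all such intervals. These intervals then have a common length, called the *spacing*.

**Proposition 8.** *There are constants $\epsilon_0>0$ and $0<c_1\le1/4$ with the following property. Each schedule has a non-increasing function $\Phi(t)$ and a field $\gamma(t)=\Gamma(t)G_t$, with $\Gamma(t)$ diagonal and its diagonal entries in $[c,C]$, for which*

$$d=x(s)-x(t)\qquad\text{and}\qquad D=\Phi(s)-\Phi(t)-\gamma(t)^{\mathsf T}d$$

*satisfy the following for all $s,t\ge0$.*

*(a) If $s,t$ do not coast, then $D\ge c\|d\|^2$ and $\|\gamma(s)-\gamma(t)\|\le C\|d\|$. Also $\|d\|\ge c\eta$ if $|s-t|>c_1$, and $\|d\|\ge c|s-t|$ if $|s-t|\le c_1$ and $s,t\ge1/4$.*

*(b) If $s,t$ coast with spacing $\ell$, then $D\ge c\|d\|^2-C\eta^2$ and*

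$$\|\gamma(s)-\gamma(t)\|+\operatorname{dist}(s-t,6\ell\mathbb Z)\le C(\|d\|+\eta).$$

The proof occupies this section. We construct a non-increasing level $u(t)$ and a normal $\nu(t)$ with $\dot u=\nu^{\mathsf T}\dot x$, and then exponentiate. Write

$$\Delta=u(s)-u(t),\qquad B=\Delta-\nu(t)^{\mathsf T}d=\int_t^s(\nu(r)-\nu(t))^{\mathsf T}\dot x(r)\,dr .$$

### 5.1 Late Times

In this subsection all times are at least $T$. Taking $T$ large and $\epsilon_0$ small makes $\rho_j$ as small as required. The constants here do not depend on $T$, and the estimates also hold for the reference schedule.

Let $t=P_j+\ell\xi$, where $\ell=\ell_j$ and $0\le\xi\le1$, and put $\rho=\rho_j$. We have $t_i=P_i+O(\rho)$ for $i$ near $j$. So (7) and (8) give

$$y_i(t)=\tfrac12(t-P_i)(P_{i+3}-t)+O(\rho^2),\qquad i=j-2,\ j-1,\ j,$$

with an error $O(\rho)$ in the derivative. It follows that

$$x=\ell^2X(\varphi)+O(\rho),\quad \dot x=\ell X'(\varphi)+O(\rho),\quad \varphi=j+\xi+O(\rho),\quad \dot\varphi=1/\ell+O(\rho). \tag{10}$$

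Since $G'^{\mathsf T}X=0$, replacing $G_t$ by $G(j+\xi)$ changes $G_t^{\mathsf T}x$ by $O(\rho^2)$. Substituting

$$P_{j-2}=P_j-2\ell-2b_j-b_{j-1},\qquad P_{j-1}=P_j-\ell-b_j,$$
$$P_{j+2}=P_j+2\ell-b_{j+1},\qquad P_{j+3}=P_j+3\ell-2b_{j+1}-b_{j+2}$$

now gives $G_t^{\mathsf T}x=w_j(\xi)+O(\rho^2)$, where

$$w_j(\xi)=\ell^2+\frac{\ell}{2q}\Big[(b_{j-1}+2b_j)(1-\xi)^2+b_j(2-\xi)-b_{j+1}(1+\xi)-(2b_{j+1}+b_{j+2})\xi^2\Big].$$

The mismatch between consecutive pieces is $\varepsilon_j=w_{j+1}(0)-w_j(1)=-\frac14b_{j+1}(b_j-b_{j+2})$. Define $u=w_j(\xi)+\varepsilon_j(3\xi^2-2\xi^3)$. With $\beta_j=b_{j-1}+2b_j+b_{j+1}$, differentiation gives

$$\dot u=-\frac{\beta_j(1-\xi)(3+\xi)+\beta_{j+1}\xi(4-\xi)}{2q^2}+\frac{6\varepsilon_j\xi(1-\xi)}{\ell}.$$

Both $u$ and $\dot u$ are continuous. Since $\beta_j,\beta_{j+1}\ge b_j+b_{j+1}$ and $|\varepsilon_j|\le\rho b_{j+1}$, we have

$$u=G_t^{\mathsf T}x+O(\rho^2),\qquad \dot u\le-\tfrac38b_j,\qquad |\dot u|+|\ddot u|\le C\rho. \tag{11}$$

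Define the normal coordinatewise by

$$\nu_i=(G_t)_i\big(1+\chi\,(G_t)_i\dot x_i\big),\qquad \chi=\frac{\dot u-G_t^{\mathsf T}\dot x}{\sum_i(G_t)_i^2\dot x_i^2}, \tag{12}$$

so that $\nu^{\mathsf T}\dot x=\dot u$. The denominator is bounded below by (10). Indeed, two of the products $|G_iX_i'|$ are $\xi(\frac32-\xi)/q$ and $(1-\xi)(\frac12+\xi)/q$, and these do not vanish together.

By (6), (9) and (10), both $G_t^{\mathsf T}\dot x$ and its derivative $\dot\varphi\,G'^{\mathsf T}\dot x+G_t^{\mathsf T}\ddot x$ are $O(\rho)$. Hence $\nu-G_t$ and its derivative are $O(\rho)$, and $\dot\nu^{\mathsf T}\dot x\ge1/2$. As $\dot x$ is Lipschitz, there is a constant $0<c_0\le1/4$ such that

$$B\ge c\|d\|^2,\quad |\Delta|+\|\nu(s)-\nu(t)\|\le C\|d\|,\quad \|d\|\ge c|s-t|\qquad\text{if }|s-t|\le c_0. \tag{13}$$

For general $s,t$, let $\rho$ be the larger of its two values, and put $\omega=\operatorname{dist}(\varphi(s)-\varphi(t),6\mathbb Z)$. Proposition 6, (10) and (11) give

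$$(G_s-G_t)^{\mathsf T}x(s)\ge c\omega^2-C\omega\rho,\qquad B=(G_s-G_t)^{\mathsf T}x(s)+O(\rho\|d\|+\rho^2). \tag{14}$$

Since $u=\ell^2+O(\rho)$, we deduce

$$\|d\|\le C(\omega+|\Delta|+\rho),\qquad B\ge c\omega^2-C\rho(\rho+|\Delta|). \tag{15}$$

Adding the first inequality of (14) to its counterpart with $s,t$ exchanged gives $c\omega^2\le C\omega(\|d\|+\rho)$. Also (14) gives $\Delta\ge-C(\|d\|+\rho^2)$, and the same holds for $-\Delta$ by symmetry. Thus

$$\omega+\|\nu(s)-\nu(t)\|\le C(\|d\|+\rho),\qquad |\Delta|\le C(\|d\|+\rho^2). \tag{16}$$

Suppose $|s-t|>c_0$ and $s,t$ do not coast. Then

$$\rho\le C|\Delta|\qquad\text{or}\qquad \omega\ge c. \tag{17}$$

The first alternative follows from (11) if the earlier time precedes $P_J$, or if an interval with $b_j\ne0$ lies between the two times. In the remaining case no whole interval lies between them, and the second alternative holds.

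### 5.2 Early Times

Consider first the reference schedule, for which

$$a_j=j+\tfrac98(1-2^{-j}),\qquad A_j=\tfrac98+\tfrac{21}{16}2^{-j}+\tfrac{3969}{16640}4^{-j}.$$

Say that a vector $\nu$ *separates at $t>0$* if $\nu^{\mathsf T}\dot x(t)<0$ and

$$\sup_{s\ge t+\epsilon}\nu^{\mathsf T}(x(s)-x(t))<0\quad\text{for every }\epsilon>0. \tag{18}$$

Separation is a convex condition on $\nu$. It is open in $(t,\nu)$, because the path is bounded and $C^1$.

For $t\ge T$ the vector (12) separates. Indeed $\dot u<0$, and the first alternative of (17) always applies, so (13) and (15) give $\nu(t)^{\mathsf T}d=\Delta-B\le\Delta/2$ for $s>t$.

We claim that at every $t>0$ some vector $\Lambda G_t$ separates, with $\Lambda$ positive and diagonal. Let $t\in(a_j,a_{j+1}]$.

If $j=0$, put $\nu_*=e_0$. The coordinate $y_0$ decreases until $a_3$ and never exceeds $A_6$ afterwards. Since $A_0-A_6>1.29>a_1^2/2$, the vector $\nu_*$ satisfies (18).

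If $j\ge1$, the formula for $a_j$ shows that $[a_j,a_{j+1}]\subset(t_{j+1},t_{j+3})$. Write $t=\vartheta a_j+(1-\vartheta)a_{j+1}$ and put $\nu_*=\vartheta e_j+(1-\vartheta)e_{j+1}$. By (7), $\nu_*^{\mathsf T}x$ has a strict local maximum at $t$, with value

$$V_j=\vartheta A_j+(1-\vartheta)A_{j+1}-\tfrac12\vartheta(1-\vartheta)\big(1+\tfrac9{16}2^{-j}\big)^2 .$$

It then decreases until $a_{j+3}$, is convex until $a_{j+4}$, and increases until $a_{j+6}$. Its later local maxima are therefore $V_{j+6},V_{j+12},\dots$, with the same $\vartheta$. The coefficients of $2^{-j}$ and $4^{-j}$ in $V_j$ are at least $\frac{21}{32}-\frac9{64}>0$ and $\frac{3969}{66560}-\frac{81}{2048}>0$. So $V_j$ is strictly decreasing in $j$, and $\nu_*$ satisfies (18).

In both cases $\nu_*^{\mathsf T}\dot x(t)\le0$ and $\dot y_j(t)<0$. Each nonzero coordinate of $\nu_*$ or $e_j$ has the sign of the corresponding coordinate of $G_t$. So $\nu_*+\epsilon e_j+\epsilon'G_t$ has the required form, and separates if $0<\epsilon'\ll\epsilon\ll1$. This proves the claim.

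On $[0,1/2]$ the path is straight and $G_t$ is constant, so a matrix which works at $t=1/2$ works on $(0,1/2]$. A partition of unity now gives a Lipschitz, positive diagonal $\Lambda(t)$ on $[0,T+1]$, constant on $[0,1/4]$, such that $\Lambda(t)G_t$ separates for $t>0$.

For an arbitrary schedule we use this same $\Lambda$. Define $\nu=\Lambda(t)G_t$ on $[0,T]$, use (12) on $[T+1,\infty)$, and interpolate linearly between the two formulas on $[T,T+1]$. Keep $u$ on $[T+1,\infty)$ and extend it backwards by $\dot u=\nu^{\mathsf T}\dot x$.

As $\epsilon_0\to0$, the functions $x,\dot x,\nu$ converge to their reference versions, uniformly on bounded intervals. On $[0,1/4]$, $\dot x$ and $\nu$ do not depend on the schedule. Hence, for small $\epsilon_0$,

$$\dot u\le-c\|\dot x\|\ \text{ on }[0,T+2],\qquad \|\dot x\|\ge c\ \text{ on }[1/4,T+2]. \tag{19}$$

By (10), each late point $x(s)$ is within $O(\rho+|\lambda-1|)$ of the convex hull of the curve $X$. That curve is the limit set of the reference path. So (18) and compactness show that, for any fixed $c_1>0$ and sufficiently small $\epsilon_0$,

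$$\nu(t)^{\mathsf T}d\le-c\qquad\text{if }t\le T+1\text{ and }s\ge t+c_1, \tag{20}$$

where $c$ depends on $c_1$.

### 5.3 Convexification

We use the classical device of composing with a steep exponential. Put $\Phi=e^{Ku}/K$ and $\gamma=e^{Ku}\nu$. The constants are fixed in the order $c_0,T,c_1,\epsilon_0,K$. We have $D=e^{Ku(t)}(B+R)$, where

$$R=\frac{e^{K\Delta}-1-K\Delta}{K}\ge\tfrac13\min\{K\Delta^2,|\Delta|\}. \tag{21}$$

As $u$ is bounded, $R\ge c\Delta^2$, and $\|\gamma(s)-\gamma(t)\|\le C(|\Delta|+\|\nu(s)-\nu(t)\|)$ once $K$ is fixed.

**Proof of Proposition 8.** There are four cases.

*Case 1: $\min\{s,t\}\le T+1$ and $|s-t|\le c_1$.* By (19), the arc between the two points has length at most $C|\Delta|$. The field $\nu$ is Lipschitz in arc length, since it is constant on $[0,1/4]$. So $|B|\le C\Delta^2$ and $\|d\|+\|\nu(s)-\nu(t)\|\le C|\Delta|$. For small $c_1$, the identity $\Delta=\nu(t)^{\mathsf T}d+B$ gives $|\Delta|\le C\|d\|$. For small $c_1$ and large $K$, (21) gives $B+R\ge c\Delta^2$. Together with (19), this proves (a).

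*Case 2: $\min\{s,t\}\le T+1$ and $|s-t|>c_1$.* By (20), $\|d\|\ge c$. We have $B+R=(e^{K\Delta}-1)/K-\nu(t)^{\mathsf T}d$. If $s>t$, this is at least $c-1/K$. If $s<t$, then $\Delta\ge c$ by (19), and it tends to infinity with $K$. Either way $B+R\ge c$ for large $K$. All quantities are bounded, so (a) follows.

*Case 3: $s,t\ge T+1$ and they do not coast.* If $|s-t|\le c_0$, use (13). Otherwise (17) applies. If $\omega\ge c$, then $B\ge c$ and $\|d\|\ge c$ by (15) and (16), which suffices. If $\rho\le C|\Delta|$, the error term in (15) is at most $C\min\{\Delta^2,\rho|\Delta|\}$. This is at most $R/2$, because $\rho$ is small and $K$ is large. Hence $B+R\ge c(\omega^2+\Delta^2)\ge c\|d\|^2$. Also (16) gives $\eta\le\rho\le C\|d\|$, and the rest of (a) follows.

*Case 4: $s,t$ coast.* Here $s,t\ge P_J>T+1$ and $\rho\le2\eta$. So (15) gives

$$B+R\ge c(\omega^2+\Delta^2)-C\eta^2\ge c\|d\|^2-C\eta^2 .$$

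Moreover $\varphi(s)-\varphi(t)=(s-t)/\ell+O(\eta)$. Now (16) gives (b). □

## 6 Complexity

### 6.1 Upper Bounds

**Theorem 9.** *Let $f\in\mathcal F_{\mu,L}$. The bounds $ch^{-1/2}\le N_f(h)\le Ch^{-1/2}$ hold for all $h\le1$ in each of the following cases:*

*(a) $n\le2$, with constants depending only on $\mu,L,\tau$;*

*(b) $f$ is real analytic, with constants depending on $f$ and $\tau$.*

**Proof.** The lower bound is in Proposition 2. We claim there are $M$ and $C_0$ such that a run starting at distance $r\ge Mh$ from $x_*$ has at most $C_0\sqrt{r/h}$ iterations.

If not, take a counterexample for each $M=C_0=j$ and rescale it to $r=1$ by (5). In case (a) the rescaled functions lie in the compact set of members of $\mathcal F_{\mu,L}$ with minimum $0$ at the origin. In case (b) they lie in the compact set $\{f^{(r)}:0\le r\le\sqrt{L/\mu}\}$ of analytic functions. The number of uphill steps is bounded by Proposition 2(a). So Proposition 4 gives a path which contradicts Proposition 5.

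Next consider a run from $p$, with $r=\|p-x_*\|\ge Mh$ and $g=\nabla f(p)$. Fix a small $\epsilon>0$ depending on $n$ and $L/\mu$. While the trial points remain within $\epsilon r$ of $p$, every exploratory vector satisfies

$$g^{\mathsf T}E\le-h(\|g\|_1-2nL\epsilon r)\le-h\mu r/2 .$$

The $k$th step therefore reduces $f$ by at least $khr(\mu/2-L\epsilon\sqrt n)\ge kh\mu r/4$. This continues for at least $c\sqrt{r/h}$ steps, giving a total reduction of at least $cr^2$.

By the claim, the uphill steps of the run raise $f$ by $O(r\sqrt{rh})$ in total. After enlarging $M$, each such run thus reduces $f-f_*$ by a fixed factor. The lengths of these runs are bounded by a geometric series with sum $Ch^{-1/2}$.

Finally, suppose a run starts within $Mh$ of $x_*$. If all iterates from then on have been within $r'$ of $x_*$, the next is within $3r'+\sqrt n\,h$. A sequence of descent steps stays in its initial level set. There are boundedly many uphill steps, so all later iterates lie within $Ch$ of $x_*$. Counting grid points shows that boundedly many iterations remain. □

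### 6.2 Lower Bounds

We use Theorem 4 of Taylor, Hendrickx and Glineur [12]. It states that finitely many triples $(x_k,g_k,f_k)$ are the points, gradients and values of a function in $\mathcal F_{\mu,L}$ if and only if

$$f_l-f_k-g_k^{\mathsf T}d\ge\frac{\|g_l-g_k\|^2/L+\mu\|d\|^2-2(\mu/L)(g_l-g_k)^{\mathsf T}d}{2(1-\mu/L)}$$

for all $k,l$, where $d=x_l-x_k$. In particular, if $C\ge2c$ and

$$f_l-f_k-g_k^{\mathsf T}d\ge c\|d\|^2,\qquad \|g_l-g_k\|\le C\|d\|\qquad\text{for all }k,l, \tag{22}$$

then such a function exists with $\mu=c/2$ and $L=2C^2/c$.

The main result can now be proved.

**Theorem 10.** *There are absolute constants $0<\mu<L$ and $c>0$ with the following property. Let $n\ge3$ and $\alpha_n=(\lfloor n/3\rfloor+1)/2$. There is $c_n>0$ such that, for every sufficiently small $h$, some $f\in\mathcal F_{\mu,L}$ on $\mathbb R^n$ and some $x_0$ with $\|x_0-x_*\|\le1$ give a run from rest which begins with at least $c_nh^{-\alpha_n}$ descent steps. All of these iterates satisfy $f(x_k)-f_*\ge c$.*

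**Proof.** We may assume $n=3m$. Each spare coordinate $y$ can be given the term $\mu y^2/2$ and started at zero, where it remains.

We first take $h=\delta^2$, with $\delta$ a small power of two, and rescale at the end. Let $Q_1$ be a power of two which is large in terms of $n$, and let $Q_2$ be a power of two which is large in terms of $n$ and $Q_1$. Put $\zeta=Q_2\delta$ and $W=1/\zeta$.

*The schedules.* Each block of three coordinates follows its own schedule.

For blocks $i=2,\dots,m$, choose distinct primes $p_i\in(W,(1+\epsilon_0/2)W)$. These exist for small $\delta$ by the prime number theorem. Use $\eta=4\delta$, $\lambda=p_i\zeta-\eta$ and a zero tail. The final spacing is $p_i\zeta$.

For block 1 use $\eta=Q_1\delta$ and $\lambda=1$. If $m=1$, let the tail equal $\eta$ until $\ell_j=3/4$. If $m\ge2$, let it equal $\eta$ until $\ell_j=7/8$. Follow this by $W/8$ copies of the word made of $Z$ zeros and $\zeta/\eta$ terms $\eta$. Here $Z\in[W^{m-1},W^{m-1}+6)$ is chosen to make the length of the word an odd multiple of $3$.

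In both cases we stop at the time $t_{\rm end}$ when $\ell_j$ reaches $3/4$ in block 1. Then $t_{\rm end}\ge c_n\delta^{-m}$. Apply Proposition 8 to each block. Let $x(t)$ and $\gamma(t)$ be the concatenated vectors, and let $\Phi(t)$ be the sum of the values.

*Avoiding close returns.* Suppose $s,t\le t_{\rm end}$ coast in block 1. Then $m\ge2$, and $3/4\le|s-t|\le Z+2$. The spacing is $p_1\zeta$ for an integer $p_1\in[3W/4,W)$, so $p_1,\dots,p_m$ are pairwise coprime. We claim that

$$\|x(s)-x(t)\|\ge cQ_2\delta. \tag{23}$$

If $|s-t|<3$, this follows from Proposition 8(b) in block 1. Otherwise $s,t$ coast in every block, because they exceed $c_n/\delta$ and each $P_J$ is $O(\log(1/\delta))$.

Suppose $s-t$ were at distance less than $3\zeta$ from a multiple of $6p_i\zeta$ for every $i$. These are all multiples of $6\zeta$, so they would coincide. Their common value would be a nonzero multiple of

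$$6\zeta p_1\cdots p_m\ge\tfrac92W^{m-1}>Z+3,$$

which is impossible. Proposition 8(b) now gives (23).

*Sampling.* For $s_k=(k+\frac12)\delta\le t_{\rm end}$ define

$$x_k=x(s_k)-\tfrac h8\ddot x(s_k),\qquad g_k=\gamma(s_k),\qquad f_k=\Phi(s_k).$$

The acceleration changes only at multiples of $\delta$. So these points satisfy (3), with $E_k=h\ddot x(s_k)\in\{-h,h\}^n$. We check (22) with absolute constants.

Let $|s_k-s_l|\le c_1$, and consider one block. If its acceleration is the same at both times, the offsets $\frac h8\ddot x$ cancel and Proposition 8(a) applies directly. Otherwise both times exceed $1/4$, since $t_1$ is close to $25/32$. Thus $\|d\|\ge c|s_k-s_l|\ge c\delta$ in this block. The offsets change $d$ by $O(h)$, and only in coordinates whose acceleration switches. In those coordinates $\gamma(s_k)=O(|s_k-s_l|)$, by (9). Hence $D$ changes by $O(\delta\|d\|^2)$, which is harmless. Summing over the blocks gives (22).

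Now let $|s_k-s_l|>c_1$. Summing Proposition 8 over the blocks, and allowing for the offsets, gives the two inequalities of (22) with additive errors $C\iota^2$ and $C\iota$, where $\iota$ is as follows.

- If the times do not coast in block 1, then $\iota=\sqrt n\,\delta$, and $\|d\|\ge cQ_1\delta$ by Proposition 8(a).
- If they do, then $\iota=(\sqrt n+Q_1)\delta$, and $\|d\|\ge cQ_2\delta$ by (23).

The choice of $Q_1$ and $Q_2$ absorbs these errors, so (22) holds for all pairs.

*The objective.* The points $x_k$ are distinct and the values $f_k$ are non-increasing. Subtracting $\epsilon k$ from $f_k$, for a sufficiently small $\epsilon>0$, makes the values strictly decreasing and preserves (22) with $c$ halved. Let $f\in\mathcal F_{\mu,L}$ interpolate these data.

By (9), every coordinate of $\nabla f(x_{k+1})=\gamma(s_k+\delta)$ has the sign of $-\ddot x(s_k)$. Each has magnitude at least $c\delta$, since $s_k$ is at least $\delta/2$ from every $t_j$. For small $\delta$ this exceeds $2L\sqrt n\,h$. By (2), the exploratory phase at $x_k+v_k$ returns exactly $h\ddot x(s_k)$. The step reduces $f$ and is accepted. By induction the algorithm generates all the points $x_k$, and there are at least $c_n\delta^{-(m+1)}$ of them.

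*Rescaling.* Each $\|g_k\|$ lies between absolute multiples of $\sqrt m$. Hence $f(x_k)-f_*\ge cm$, and $\|x_0-x_*\|\le R_n$ with $R_n=C\sqrt m$. Given an arbitrary small $h$, take the least power of two $\delta$ with $\delta^2\ge R_nh$, and put $r=h/\delta^2\in(1/(4R_n),1/R_n]$. The function $r^2f(x/r)$, started at $rx_0$, has the required properties. □

The function in Theorem 10 depends on $h$. The next result shows that analyticity cannot be dropped from Theorem 9(b), even for a fixed function.

**Corollary 11.** *There are absolute constants $0<\mu'<L'$ such that, for each $n\ge3$, a single $f\in\mathcal F_{\mu',L'}$ satisfies*

$$\limsup_{h\to0}\frac{\log N_f(h)}{\log(1/h)}\ge\alpha_n .$$

**Proof.** Again let $n=3m$. For each large $i$ take the data of Theorem 10 with mesh size $2^{-i^2}$, translated so that $x_*=0$ and $f_*=0$. Their points satisfy $c\le\|x_k\|\le C$. Multiply points and gradients by $\kappa^i$ and values by $\kappa^{2i}$, where $\kappa>0$ is a small absolute constant.

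Each data set satisfies (22), even with $(0,0,0)$ adjoined. On its own scale, every later data set is within $O(\kappa)$ of $(0,0,0)$. Hence the union satisfies (22) with slightly worse constants. Interpolate its finite subsets and pass to a limit by the Arzelà–Ascoli theorem.

The limit $f$ has its minimizer at the origin. With mesh size $h_i=\kappa^i2^{-i^2}$, the algorithm reproduces the $i$th run, by (2) as before. So $N_f(h_i)\ge c_n2^{\alpha_ni^2}$ for large $i$, and the result follows. □

## 7 Conclusion

The number of iterations spent by the Hooke and Jeeves algorithm on one grid has been studied for smooth strongly convex objectives. As $h\to0$ the iterates follow a ball driven by the signs of the partial derivatives. In the plane, and on analytic functions, this ball cannot descend forever, and the rolling time has order $h^{-1/2}$. In three or more dimensions it can be steered from rest into an orbit. Every step of the orbit reduces $f$, so neither the restart nor the sinking lid acts. On a class with fixed condition number, the worst-case exponent lies between $(\lfloor n/3\rfloor+1)/2$ and $n$.

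The lower bound concerns specially constructed functions, and a mesh which is fine compared with the distance to the minimizer. It makes no claim about typical behavior, and the ratio $L/\mu$ has not been estimated. The exact exponent for $n\ge3$ remains open.

## References

[1] C. Bao, L. Chen, J. Li and D. Sun, *On the nonoccurrence of gradient restart in Nesterov accelerated gradient method*, arXiv:2610.26546, 2026.

[2] J. Cortés, *Discontinuous dynamical systems: a tutorial on solutions, nonsmooth analysis, and stability*, IEEE Control Systems Magazine, **28** (2008), pp. 36–73.

[3] A. Ding, T. H. Tran and L. N. Vicente, *Non-monotone direct-search methods for deterministic and stochastic derivative-free optimization*, arXiv:2609.11567, 2026.

[4] M. Dodangeh and L. N. Vicente, *Worst case complexity of direct search under convexity*, Mathematical Programming, **155** (2016), pp. 307–332.

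[5] E. D. Dolan, R. M. Lewis and V. Torczon, *On the local convergence of pattern search*, SIAM J. Optimization, **14** (2003), pp. 567–583.

[6] E. Durand-Cartagena and A. Lemenant, *Self-contracted curves are gradient flows of convex functions*, Proceedings of the American Mathematical Society, **147** (2019), pp. 2517–2531.

[7] K. J. Dzahini, F. Rinaldi, C. W. Royer and D. Zeffiro, *Direct-search methods in the year 2025: theoretical guarantees and algorithmic paradigms*, arXiv:2403.05322.

[8] B. Goujaud, A. Taylor and A. Dieuleveut, *Provable non-accelerations of the heavy-ball method*, arXiv:2307.11291, 2023.

[9] R. Hooke and T. A. Jeeves, *Direct search solution of numerical and statistical problems*, Journal of the Association for Computing Machinery, **8** (1961), pp. 212–229.

[10] B. L. Robertson, *Direct search methods for nonsmooth problems using global optimization techniques*, PhD thesis, University of Canterbury, 2010.

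[11] B. L. Robertson, C. J. Price and M. Reale, *A Hooke and Jeeves—CARTopt hybrid method for nonsmooth optimization*, Advanced Modeling and Optimization, **13** (2011), no. 3.

[12] A. B. Taylor, J. M. Hendrickx and F. Glineur, *Smooth strongly convex interpolation and exact worst-case performance of first-order methods*, Mathematical Programming, **161** (2017), pp. 307–345.

[13] V. Torczon, *On the convergence of pattern search algorithms*, SIAM J. Optimization, **7** (1997), pp. 1–25.

[14] L. N. Vicente, *Worst case complexity of direct search*, EURO Journal on Computational Optimization, **1** (2013), pp. 143–153.
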